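\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\dist}{\operatorname{dist}}

\title{Prodigy Revisited:\\ A Short Proof by Moving the Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the convergence theorems of Mishchenko and Defazio for Prodigy, a subgradient method that learns the distance $D$ to a solution from an initial guess $d_0$. Prodigy's estimate of $D$ is the distance from the starting point to the half-space on which the regret is nonnegative. Moving the solution toward the nearest point of that half-space gives a comparator for which the step sizes are already well tuned, so the textbook regret bound suffices. No bound on the iterates or on the sum of the gradients is needed. One argument covers the Gradient Descent, Dual Averaging and coordinate-wise versions. For Dual Averaging, it gives the stated rate $4GD\sqrt{(1+\log_2(D/d_0))/n}$ for every $n\ge1$.
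\end{abstract}

\section{Introduction}

The right learning rate for a first-order method depends on how far the method has to travel. Consider the problem
\[
    \min_{x\in\mathbb{R}^p} f(x),
\]
where $f$ is convex and $G$-Lipschitz, with minimizer $x_*$ and minimum $f_*$. The subgradient method reaches error $\mathcal{O}(GD/\sqrt n)$ in $n$ steps when its step size is proportional to $D=\|x_0-x_*\|$, which is rarely known. D-Adaptation \citep{dadapt} substitutes a non-decreasing sequence of lower bounds $d_k\le D$ and loses a factor of order $\log(D/d_0)$. Prodigy \citep{prodigy} reweights the gradients and lowers the loss to $\sqrt{\log(D/d_0)}$.

Both analyses set the classical regret bound aside, because at $x_*$ it contains $D^2$ where the product $Dd_{n+1}$ is needed. They work with a sharper inequality involving the norm of a weighted gradient sum, and then control that norm by a separate argument. We show that the classical bound is enough if it is evaluated at a different point.

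\subsection*{Contributions}
\begin{itemize}
    \item We reduce the error of Prodigy to its regret against a point within distance $2d_{n+1}$ of $x_0$. The reduction is one convex combination and does not use the rule that generates the iterates.
    \item We deduce both main theorems of \citet{prodigy}, their Theorems 1 and 2, with the stated constants or better. The complete proof is Appendix~\ref{sec:analysis}, which relies on no outside result.
    \item The same proof gives their coordinate-wise theorem and extends to constrained problems.
\end{itemize}

\section{Comparator Approach}

\begin{asm}\label{asm:main}
The function $f$ is convex and $G$-Lipschitz with $G>0$, it has a minimizer $x_*$, and $0<d_0\le D=\|x_0-x_*\|$.
\end{asm}
This is the setting of the original analysis, and we assume it throughout. If $d_0$ is too large, everything below holds with $\max(D,d_0)$ in place of $D$.

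Algorithm~\ref{alg:prodigy} puts the two versions of Prodigy in a common form. Given numbers $1\le\lambda_0\le\lambda_1\le\dotsb$, write
\[
    q_k=\sum_{i=0}^k d_i^2\lambda_i^2\|g_i\|^2,\qquad q_{-1}=0,\qquad T_k=\sum_{i=0}^k\lambda_i d_i^2 .
\]
The Gradient Descent (GD) and Dual Averaging (DA) versions are
\begin{align*}
    \text{GD:}\quad & w_k=\frac{d_k^2\lambda_k}{\sqrt{d_k^2G^2+q_k}}, && \gamma_k=1;\\
    \text{DA:}\quad & w_k=d_k^2, && \gamma_k=\frac{1}{\sqrt{d_k^2G^2+q_{k-1}}},\quad\text{with all }\lambda_i=1.
\end{align*}
In both cases $\gamma_k$ is non-increasing.\footnote{\citet{prodigy} denote $w_k$ by $\eta_k$ for GD and by $\lambda_k$ for DA. Their averages are printed with the factor $\frac1{n+1}$, but their proofs normalize by the sum of the weights, as we do.}

\begin{algorithm}[t]
\begin{algorithmic}[1]
    \State {\bfseries Input:} $d_0>0$, $x_0$, $G$; $s_0=0$
    \For{$k=0$ {\bfseries to} $n$}
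        \State $g_k\in\partial f(x_k)$
        \State $s_{k+1}=s_k+w_kg_k$
        \State $\hat d_{k+1}=\dfrac{\sum_{i=0}^k w_i\langle g_i,x_0-x_i\rangle}{\|s_{k+1}\|}$ \quad (taken to be $0$ if $s_{k+1}=0$)
        \State $d_{k+1}=\max(d_k,\hat d_{k+1})$
        \State $x_{k+1}=x_0-\gamma_{k+1}s_{k+1}$
    \EndFor
    \State Return $\bar x_n=\frac{1}{W_n}\sum_{k=0}^n w_kx_k$, where $W_n=\sum_{k=0}^n w_k$
\end{algorithmic}
\caption{\label{alg:prodigy}Prodigy \citep{prodigy}, GD and DA versions}
\end{algorithm}

Define the regret against a comparator $u$, and the set on which it is nonnegative:
\[
    R_n(u)=\sum_{k=0}^n w_k\langle g_k,x_k-u\rangle,\qquad H_n=\{u: R_n(u)\ge0\}.
\]
The function $R_n$ is affine with gradient $-s_{n+1}$, and $\hat d_{n+1}=-R_n(x_0)/\|s_{n+1}\|$ is the signed distance from $x_0$ to the half-space $H_n$. So some point $z$ within distance $d_{n+1}$ of $x_0$ has nonnegative regret. If we go a fraction $d_{n+1}/D$ of the way from $z$ to $x_*$, we stay close to $x_0$ and collect at least that fraction of $R_n(x_*)$. This gives our main lemma.

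\begin{lem}\label{lem:comparator}
For every $n\ge0$ we have $d_{n+1}\le D$, and there is a point $u$ such that
\[
    \|u-x_0\|\le 2d_{n+1}
    \qquad\text{and}\qquad
    f(\bar x_n)-f_*\le\frac{D}{d_{n+1}}\cdot\frac{R_n(u)}{W_n}.
\]
\end{lem}

The unknown $D$ now appears only as a prefactor. The remaining task is to bound the regret at distance $2d_{n+1}$, which is the scale the step sizes were set for. For GD, the textbook bound gives the following.

\begin{thm}\label{thm:gd}
For any $n\ge0$ and any weights $1\le\lambda_0\le\dotsb\le\lambda_n$, the GD version satisfies
\[
    f(\bar x_n)-f_*\le\sqrt{2\lambda_n}\,DG\,
    \frac{d_{n+1}\bigl(2+\frac12\log(1+\sum_{k=0}^n\lambda_k^2)\bigr)}{\sqrt{\sum_{k=0}^n\lambda_kd_k^2}}.
\]
\end{thm}

This is Theorem 1 of \citet{prodigy} with the logarithmic term halved. To obtain a rate, we need the ratio $d_{k+1}^2/T_k$ to be small at some step. For unit weights, this ratio is exactly the relative increase from $T_k$ to $T_{k+1}$. If it stayed large, then $T_k$ would grow geometrically and push $d_{k+1}$ above $D$. The next lemma quantifies this, using the notation $\log_{2+}(a)=1+\log_2 a$.

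\begin{lem}\label{lem:growth}
For either version with all $\lambda_k=1$, and for every $n\ge1$,
\[
    \min_{k\le n}\frac{d_{k+1}}{\sqrt{T_k}}\le\frac43\sqrt{\frac{\log_{2+}(D/d_0)}{n}}.
\]
\end{lem}

If $t$ attains this minimum, Theorem~\ref{thm:gd} shows that GD with unit weights satisfies
\[
    f(\bar x_t)-f_*\le\frac{4\sqrt2}{3}\,DG\,\frac{2+\frac12\log(n+2)}{\sqrt n}\sqrt{\log_{2+}(D/d_0)}.
\]
For DA, the same two lemmas give a rate without the factor $\log(n+2)$.

\begin{thm}\label{thm:da}
Let $n\ge1$ and $t\in\arg\min_{k\le n} d_{k+1}/\sqrt{\sum_{i=0}^k d_i^2}$. The DA version satisfies
\[
    f(\bar x_t)-f_*\le\frac{4GD}{\sqrt n}\sqrt{\log_{2+}\Bigl(\frac{D}{d_0}\Bigr)}.
\]
\end{thm}

This is Theorem 2 of \citet{prodigy}, including its constant. The last step of the original proof combines the bound $4GDd_{t+1}/\sqrt{T_t}$ with a sequence lemma that has its own factor $4$ and needs $n$ to be large enough. As printed, that step gives $16$. Here the two factors are $3$ and $4/3$, and every $n\ge1$ is allowed.

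\section{Related Work}

We first compare with earlier proofs, and then give the sources of the tools we use.

The closest work is the original analysis of \citet{prodigy}, which builds on \citet{dadapt} and is the only earlier proof of these theorems that we know. The algorithms, the inequality $\hat d_{n+1}\le D$ and the choice of $t$ come from those papers. Their proof bounds the weighted error by $D\|s_{n+1}\|$ plus a sum of squares. For each version, a further lemma then bounds $\|s_{n+1}\|$ through a second telescoping sum and a quadratic inequality. The DA and coordinate-wise versions also need an auxiliary sequence of distance estimates. Lemma~\ref{lem:comparator} makes these three norm lemmas and the auxiliary sequences unnecessary.

Following \citet{carmon}, the methods DoG \citep{dog}, DoWG \citep{dowg} and DADA \citep{dada} estimate $D$ by $\max_{i\le k}\|x_i-x_0\|$. These are different algorithms, and their analyses have to prove or assume that the iterates stay bounded. \citet{dada} also remark that they know of no constrained version of Prodigy. Appendix~\ref{sec:variants} gives one.

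Bounds like Lemma~\ref{lem:growth} are common in this literature. \citet{prodigy}, following \citet{dog}, cut time into blocks and find one on which $d_k$ at most doubles. Another proof, by a telescoping identity and the AM--GM inequality, is given by \citet[Lemma A.1]{dada}, who credit \citet{liuzhou}. We use a discrete Gr\"onwall argument instead. The observation that slow exponential growth is the worst case is already in \citet{dadapt}.

The regret bound in Proposition~\ref{pr:regret} is classical \citep{nesterov,orabona}, and so are the two AdaGrad-type sums that we bound by integrals \citep{streeter,adagrad,orabona}. Projecting the starting point onto half-spaces that contain the solutions goes back to \citet{haugazeau}. Localizing by a convex combination is a known device in statistics \citep{vandegeer}. In online learning, \citet{conic} rescale the comparator inside a cone to analyze other learning-rate-free methods, an argument they attribute to Kwon. To our knowledge, the new step here is to take the projection onto $H_n$ as the center of such a rescaling.

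\section{Conclusion}

Prodigy's distance estimate certifies that a point of nonnegative regret lies close to $x_0$. This fact, the classical regret bound and a geometric growth estimate are enough to prove the method's convergence theorems.

\appendix

\section{Analysis of Prodigy}\label{sec:analysis}

\subsection{A useful proposition}

We include a proof of the classical regret bound, which holds for arbitrary vectors $g_k$.

\begin{prop}\label{pr:regret}
If $x_k=x_0-\gamma_ks_k$ with $\gamma_0\ge\gamma_1\ge\dotsb>0$, then for every $u$,
\[
    R_n(u)\le\frac{\|u-x_0\|^2}{2\gamma_n}+E_n,
    \qquad\text{where}\quad E_n=\frac12\sum_{k=0}^n\gamma_kw_k^2\|g_k\|^2 .
\]
\end{prop}
\begin{proof}
We use induction on $n$, with $R_{-1}=E_{-1}=0$. The quadratic $\phi_n(u)=R_{n-1}(u)-\frac{\|u-x_0\|^2}{2\gamma_n}$ is maximized at $x_n$. Its maximum is at most $E_{n-1}$: this is clear for $n=0$, and otherwise follows from the induction hypothesis and $\gamma_n\le\gamma_{n-1}$. Hence
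\[
    \phi_n(u)\le E_{n-1}-\frac{\|u-x_n\|^2}{2\gamma_n}.
\]
Now add the inequality $w_n\langle g_n,x_n-u\rangle\le\frac{\|u-x_n\|^2}{2\gamma_n}+\frac{\gamma_n}{2}w_n^2\|g_n\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comparator}}

\begin{proof}
By convexity,
\begin{equation}\label{eq:convexity}
    0\le W_n\bigl(f(\bar x_n)-f_*\bigr)\le\sum_{k=0}^n w_k\bigl(f(x_k)-f_*\bigr)\le R_n(x_*),
\end{equation}
so $x_*\in H_n$. The formula for the distance to a half-space gives
\begin{equation}\label{eq:distance}
    \dist(x_0,H_n)=\max(0,\hat d_{n+1}).
\end{equation}
This also holds if $s_{n+1}=0$, since then $R_n$ is constant and $H_n=\mathbb{R}^p$. Thus $\hat d_{n+1}\le D$ for every $n$, and so $d_{n+1}\le D$.

Let $z$ be a point of $H_n$ nearest to $x_0$, and set
\[
    u=\theta x_*+(1-\theta)z,\qquad \theta=d_{n+1}/D\in(0,1].
\]
Then $\|u-x_0\|\le\theta D+\|z-x_0\|\le2d_{n+1}$. Since $R_n$ is affine and $R_n(z)\ge0$, we have $R_n(x_*)\le R_n(u)/\theta$. Substitute this into \eqref{eq:convexity}.
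\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
Let $\mu=\min_{k\le n}d_{k+1}^2/T_k$. We may assume $\mu n\ge1$, since otherwise the claim is immediate. Then $j=\lfloor1/\mu\rfloor\le n$ and $\mu T_j\ge\mu(j+1)d_0^2\ge d_0^2$. As $T_{k+1}\ge(1+\mu)T_k$ for $k\le n$,
\begin{equation}\label{eq:growth}
    D^2\ge d_{n+1}^2\ge\mu T_n\ge(1+\mu)^{n-j}\mu T_j\ge(1+\mu)^{n-1/\mu}d_0^2 .
\end{equation}

To get the constant, we check that the first two steps leave the estimate unchanged. Since $R_0(x_0)=0$, equation \eqref{eq:distance} gives $d_1=d_0$. It also gives $d_2=d_0$, because in both versions
\[
    R_1(x_1)=\gamma_1w_0^2\|g_0\|^2\ge0
    \qquad\text{and}\qquad
    \|x_1-x_0\|=d_0\sqrt{\frac{q_0}{d_0^2G^2+q_0}}\le d_0 .
\]
Therefore $\mu\le d_2^2/T_1=\frac12$, and Bernoulli's inequality yields $(1+\mu)^{1/(2\mu)}\ge\frac32$. Now \eqref{eq:growth} implies $D/d_0\ge(3/2)^{\mu n-1}$. Since $\log_2\frac32>\frac9{16}$, we get $\mu n\le\frac{16}{9}\log_{2+}(D/d_0)$.
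\end{proof}

\subsection{GD Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Write $d=d_{n+1}$ and $L=\log(1+\sum_{k=0}^n\lambda_k^2)$. Since $d_k\le d$ and $\|g_k\|\le G$,
\[
    2E_n=\sum_{k=0}^n\frac{q_k-q_{k-1}}{G^2+q_k/d_k^2}
    \le\int_0^{q_n}\frac{\mathrm{d}q}{G^2+q/d^2}
    =d^2\log\Bigl(1+\frac{q_n}{d^2G^2}\Bigr)\le d^2L .
\]
By Proposition~\ref{pr:regret}, the point $u$ of Lemma~\ref{lem:comparator} has $R_n(u)\le d^2(2+L/2)$. For $k\le n$, both $d_k^2G^2$ and $q_k$ are at most $\lambda_nG^2T_n$, so $W_n\ge T_n/\sqrt{2\lambda_nG^2T_n}$. Hence
\[
    f(\bar x_n)-f_*\le\frac Dd\cdot\frac{d^2(2+L/2)}{W_n}
    \le\sqrt{2\lambda_n}\,DG\,\frac{d\,(2+L/2)}{\sqrt{T_n}}.\qedhere
\]
\end{proof}

\subsection{DA Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:da}]
Write $d=d_{t+1}$. From $\|g_k\|\le G$ we get $\sqrt{q_k}\le1/\gamma_k\le G\sqrt{T_k}$, so
\[
    E_t=\frac12\sum_{k=0}^t d_k^2\gamma_k(q_k-q_{k-1})
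    \le\frac{d^2}2\int_0^{q_t}\frac{\mathrm{d}q}{\sqrt q}
    =d^2\sqrt{q_t}\le d^2G\sqrt{T_t}.
\]
Proposition~\ref{pr:regret} then gives
\begin{equation}\label{eq:da}
    R_t(u)\le3d^2G\sqrt{T_t}\qquad\text{whenever }\|u-x_0\|\le2d .
\end{equation}
Since $W_t=T_t$, Lemmas~\ref{lem:comparator} and~\ref{lem:growth} yield
\[
    f(\bar x_t)-f_*\le3GD\frac{d_{t+1}}{\sqrt{T_t}}
    \le\frac{4GD}{\sqrt n}\sqrt{\log_{2+}(D/d_0)}.\qedhere
\]
\end{proof}

\section{Other Variants}\label{sec:variants}

Theorems~\ref{thm:gd} and~\ref{thm:da} are now proved. This section records two further uses of the same argument.

\subsection{Coordinate-wise Prodigy}

Suppose that $\|g_k\|_\infty\le G_\infty$ with $G_\infty>0$, and that $d_0\le D_\infty=\|x_0-x_*\|_\infty$. The coordinate-wise method of \citet[Algorithm 4]{prodigy} is the DA version with $\|s_{k+1}\|_1$ in the denominator of $\hat d_{k+1}$, and with step size $\gamma_{kj}=(d_k^2G_\infty^2+\sum_{i<k}d_i^2g_{ij}^2)^{-1/2}$ in coordinate $j$. We recover their guarantee for it.

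\begin{thm}
With $n$ and $t$ as in Theorem~\ref{thm:da}, the coordinate-wise method satisfies
\[
    f(\bar x_t)-f_*\le\frac{4pG_\infty D_\infty}{\sqrt n}\sqrt{\log_{2+}(D_\infty/d_0)}.
\]
\end{thm}
\begin{proof}
Because $\ell_1$ is dual to $\ell_\infty$, equation \eqref{eq:distance} holds for the $\ell_\infty$ distance. So Lemma~\ref{lem:comparator} holds in that norm, with $D_\infty$ in place of $D$. Lemma~\ref{lem:growth} carries over as well, since $R_1(x_1)=w_0^2\sum_j\gamma_{1j}g_{0j}^2\ge0$ and $\|x_1-x_0\|_\infty\le d_0$. Applying \eqref{eq:da} in each coordinate and summing gives $R_t(u)\le3pd_{t+1}^2G_\infty\sqrt{T_t}$ whenever $\|u-x_0\|_\infty\le2d_{t+1}$. The two lemmas finish the proof as before.
\end{proof}

\subsection{Constrained Prodigy}

Let $\mathcal{X}$ be a closed convex set containing $x_0$, and let $x_*$ minimize $f$ over $\mathcal{X}$. Change two lines of Algorithm~\ref{alg:prodigy} to
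\[
    \hat d_{k+1}=\dist(x_0,\mathcal{X}\cap H_k),\qquad
    x_{k+1}=\Pi_{\mathcal{X}}(x_0-\gamma_{k+1}s_{k+1}),
\]
where $\Pi_{\mathcal{X}}$ is the Euclidean projection. Each step now needs one projection onto $\mathcal{X}\cap H_k$ and one onto $\mathcal{X}$.

\begin{thm}
Theorems~\ref{thm:gd} and~\ref{thm:da} hold for the modified method.
\end{thm}
\begin{proof}
In Lemma~\ref{lem:comparator}, replace $H_n$ by $\mathcal{X}\cap H_n$, so that $z$ and $u$ lie in $\mathcal{X}$. The proof of Proposition~\ref{pr:regret} is valid for $u\in\mathcal{X}$, because $x_n$ maximizes the $\gamma_n^{-1}$-strongly concave function $\phi_n$ over $\mathcal{X}$. In Lemma~\ref{lem:growth}, we have $R_1(x_1)=R_0(x_1)\ge\phi_1(x_1)\ge\phi_1(x_0)=0$, and projecting does not increase $\|x_1-x_0\|$. All other steps are unchanged.
\end{proof}

\end{document}
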